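# The effective sample size of a polygenic study: optimal unbiased estimation of every polynomial in the effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heritability, partitioned heritability, single-SNP effects and the moments of the effect sizes are all polynomials in the coefficient vector $\beta$ of a linear model. We find the smallest mean squared error, averaged over a distribution of effects, with which such a polynomial can be estimated without bias from $n$ subjects. Asymptotically it is the error obtained from one observation of $N(\beta,(1-R^2)\Sigma^{-1}/n)$. Here $\Sigma$ is the predictor covariance and $R^2$ is the accuracy of the best polygenic predictor of the standardized trait. A U-statistic of held-out residuals comes arbitrarily close to this bound when it uses any predictor of optimal accuracy. We assume known $\Sigma$, normal errors, bounded degree, $O(n)$ predictors that are linear in independent sub-Gaussian blocks, and moment bounds. The effects may be dependent and non-normal, provided the prediction error has a deterministic limit with no jump at $n$. For iid effects from a fixed law with all moments, the result holds without that proviso, for all but a vanishing fraction of the sample sizes proportional to the dimension.

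## 1 Introduction

Motivation:

- The working notes on which this paper builds, later developed in Azriel et al. (2025), ask when heritability estimators are consistent. They treat LDSC regression (Bulik-Sullivan et al., 2015), GWASH (Schwartzman et al., 2019) and a U-statistic.
- The notes also identify the best unbiased estimator that is linear in the $\chi^2$-statistics. This leaves open how well one can do without that restriction.
- Their analysis turns on three polynomials in the effects: $\beta^T\Sigma\beta$, $\beta^T\Sigma^2\beta$ and $\sum_l\beta_l^4$. Many other targets of a genetic study are polynomials too.
- When the number of predictors $m$ is comparable to $n$, $\beta$ usually cannot be estimated consistently, and classical efficiency theory does not apply.

Our work:

- We treat all polynomials of bounded degree together, with known $\Sigma$, normal errors, $m=O(n)$ and the conditions of Section 2.
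- We show that the study acts as a Gaussian experiment with effective sample size $n/(1-R^2)$. The same number applies to every target.

Summary of contributions:

- The exact first-order risk of the best unbiased estimator (Theorem 1). If the effects have a normal component, the lower bound extends to asymptotically unbiased estimators.
- An estimator that turns optimal prediction into optimal estimation (Theorem 2). It stays unbiased however poor the predictor is.
- For iid effects from a fixed law, a version that holds at most sample sizes and needs no weak correlation condition (Corollary 1).

**Earlier work.** For $\beta^T\Sigma\beta$ with known $\Sigma$, moment estimators and optimal rates are given by Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018). Dicker and Erdogdu (2016) compute the variance of the Gaussian likelihood estimator. Efficiency results are available under sparsity (Janková and van de Geer, 2018) and for parametric priors with $m=o(n)$ (Lee and Deb, 2026). Consistency and rates for other features of the effect distribution appear in Fan et al. (2026) and arXiv:2612.26386. McGrath et al. (2025) compute the variances of several estimators of a related bilinear functional, and describe the minimum variance for $m>n$ as open.

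The noise level $(1-R^2)/n$ is familiar. For iid effects and iid predictors it describes single coordinates and the limits of their averages (Guo and Verdú, 2005; Bayati and Montanari, 2011; Reeves and Pfister, 2019; Barbier et al., 2019). Loh et al. (2015) related the power of association tests to prediction accuracy. Theorem 1 shows that the same level governs optimal estimation of functions of all coordinates jointly.

Our estimator has the form of a higher-order influence function estimator (Robins et al., 2008; Zhou et al., 2021). The lower bound uses the higher-order scores of Bhattacharyya (1946). Lemmas 1 and 2 and Proposition 1 adapt the one-subject cavity argument used by Reeves and Pfister (2019).

## 2 Model and definitions

The subjects follow the polygenic model
$$y_i=\vec x_i\beta+\varepsilon_i,\qquad i=1,\ldots,n.\tag{1}$$
The rows $\vec x_i\in\mathbb R^m$ are iid with mean zero and known nonsingular covariance $\Sigma$. The errors are iid $N(0,\sigma^2)$, with $\sigma^2>0$ unknown. The vector $\beta$ is random, and rows, errors and $\beta$ are independent. Expectations include $\beta$, except for $E_{\beta,\sigma^2}$, which holds the parameters fixed. Everything may depend on $n$ apart from $\sigma^2$ and the constants $K,J$ below.

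We let the sequence of subjects continue beyond $n$, and write $D_k$ for the data of the first $k$. The best predictor based on $D_k$ and its prediction error are
$$b_k=E(\beta\mid D_k),\qquad \tau_k^2=\sigma^2+E(\beta-b_k)^T\Sigma(\beta-b_k).$$
If the trait has variance one, then $\tau_n^2=1-R^2$. Call $s>0$ *regular* if there is a constant $v(s)$ such that
$$(\beta-b_k)^T\Sigma(\beta-b_k)\to v(s)\quad\text{in probability whenever }k/n\to s.$$

The target is a nonconstant polynomial $\psi(\beta)$ of degree at most $J$. Let $|\nabla^j\psi|$ be the Frobenius norm of its $j$th derivative with respect to $\Sigma^{1/2}\beta$. Define
$$V_k(\psi)=\sum_{j=1}^J\frac1{j!}\Big(\frac{\tau_k^2}{k}\Big)^jE|\nabla^j\psi(\beta)|^2.\tag{2}$$
By the Hermite expansion, this is the mean squared error of the unique unbiased estimator of $\psi(\beta)$ from one observation of $N(\beta,\tau_k^2\Sigma^{-1}/k)$.

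We use four conditions.

- **P** (predictors): $m\le Kn$ and $\vec x_i^{\,T}=Lz_i$ for an invertible matrix $L$. The vector $z_i$ has identity covariance and consists of independent blocks of at most $K$ coordinates. Each coordinate has sub-Gaussian norm at most $K$.
- **M** (moments): $E(\beta^T\Sigma\beta)^p$ is bounded for every $p$.
- **R** (regular learning curve): the point $1$ is regular, and so is almost every point of an open interval $\mathcal I\ni1$.
- **T** (target): $E\mathcal V^3\le K(E\mathcal V)^3$, where $\mathcal V=\sum_{j\ge1} n^{-j}|\nabla^j\psi(\beta)|^2/j!$.

An estimator $T$ based on $D_n$ is *unbiased* if $E_{\beta,\sigma^2}T=\psi(\beta)$ for all values of $\beta$ and $\sigma^2$. It may use the distributions of the effects and the predictors.

**Theorem 1.** *Under model* (1) *and Conditions P, M, R and T, the following hold.*

1. $\displaystyle\inf_{T\text{ unbiased}}E\{T-\psi(\beta)\}^2=(1+o(1))V_n(\psi).$
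2. *Suppose that $\beta$ is the sum of a $N(0,\delta\Sigma^{-1}/n)$ vector and an independent vector, with $\delta>0$ fixed. Then $E\{T-\psi(\beta)\}^2\ge(1-o(1))V_n(\psi)$ for every sequence of estimators such that*
$$E\{E_{\beta,\sigma^2+z/\sqrt n}T-\psi(\beta)\}^2=o(V_n(\psi))\quad\text{for each }z\in[0,1].$$

Condition P covers Gaussian predictors with any nonsingular $\Sigma$. It also covers common genotypes in independent, well-conditioned linkage blocks of bounded size. Condition R excludes a random limiting prediction error, and a phase transition located exactly at $n$. Condition T prevents rare values of $\beta$ from dominating (2).

The assumption on $\beta$ in Part 2 holds for the normal mixtures of the source notes if the component variances are at least $c/m$ and $\lambda_{\min}(\Sigma)\ge c$, for some $c>0$.

In the usual random effects model, Conditions M, R and T need not be assumed.

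**Corollary 1.** *Let the predictors have the form in Condition P, with $\Sigma$ a correlation matrix. Let $\sqrt m\beta_l$ be iid from a fixed law with mean zero and all moments finite. Fix $\eta>0$ and $0<c_1<c_2$, and let $m\to\infty$. Then, for all but $o(m)$ integers $n\in[c_1m,c_2m]$, the infimum in Part 1 lies within $(1\pm\eta)V_n(\psi)$ for every nonconstant polynomial $\psi$ of degree at most $J$.*

Here are some cases of (2), with $a=\tau_n^2/n$, $h^2=E\beta^T\Sigma\beta$ and $Q$ symmetric.

| Target | $V_n(\psi)$ |
|---|---|
| One effect, $\beta_l$ | $a(\Sigma^{-1})_{ll}$ |
| Heritability, $h^2_{pop}=\beta^T\Sigma\beta$ | $4ah^2+2a^2m$ |
| Partitioned heritability, $\beta^TQ\beta$ | $4aE\beta^TQ\Sigma^{-1}Q\beta+2a^2\operatorname{tr}\{(Q\Sigma^{-1})^2\}$ |
| Fourth moment, $\sum_l\beta_l^4$, with $\Sigma=I$ | $\sum_lE(16a\beta_l^6+72a^2\beta_l^4+96a^3\beta_l^2+24a^4)$ |

If $T$ is unbiased for $h^2_{pop}$, then $E(T-h^2)^2=E(T-h^2_{pop})^2+\operatorname{Var}(h^2_{pop})$. The weak correlation and distributed effects conditions of the notes control the second term. Theorem 1 gives the minimum of the first.

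## 3 The estimator

For a vector $b$ define
$$\zeta_i(b)=b+\Sigma^{-1}\vec x_i^{\,T}(y_i-\vec x_ib).$$
If $b$ is computed from other subjects, then $\zeta_i(b)$ has conditional mean $\beta$. Let $\Psi$ be the polar form of $\psi$. This is the symmetric function of $J$ vectors that is affine in each and satisfies $\Psi(\beta,\ldots,\beta)=\psi(\beta)$.

The estimator $\hat\psi$ is computed as follows.

1. Choose $k$ training subjects at random and fit a predictor $\hat b$, assumed bounded for each $n$.
2. Average $\Psi(\zeta_{i_1}(\hat b),\ldots,\zeta_{i_J}(\hat b))$ over distinct subjects outside the training set.
3. Repeat with independent splits of the same data, and average the results.

Conditioning on the training data shows that $\hat\psi$ is unbiased for every such $\hat b$. With $k=0$, $\hat b=0$ and $\psi=\beta^T\Sigma^2\beta$, it is the U-statistic of the source notes.

**Theorem 2.** *Assume Conditions P, M, R and T. Let $s\in\mathcal I$ be regular with $s<1$, and put $k=\lfloor sn\rfloor$. Suppose that $\hat b$ has prediction error $\tau_k^2+o(1)$, that each moment of $\hat b^T\Sigma\hat b$ is bounded, and that the number of splits tends to infinity. Then*
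$$E\{\hat\psi-\psi(\beta)\}^2\le(1+o(1))V_k(\psi).$$

Taking $s$ near $1$ brings the risk arbitrarily close to $V_n(\psi)$ in ratio. No stability or smoothness of $\hat b$ is required, and the same fitted predictors serve all targets.

For comparison, take Gaussian predictors and $\hat b=0$. Then $\operatorname{Cov}(\zeta_i\mid\beta)\succeq\operatorname{Var}(y_i\mid\beta)\Sigma^{-1}$. If $\operatorname{Var}(y_i\mid\beta)=1$, the plain U-statistic therefore inflates the $j$th term of (2) by at least $(1-R^2)^{-j}$. At $R^2=0.4$ this factor is about $2.8$ for $j=2$ and $7.7$ for $j=4$.

## 4 Efficiency of the estimator

The proof replaces the vectors $\zeta_i$, one at a time, by unobservable vectors built from the likelihood scores. Each replacement nearly preserves the covariance with every statistic. Unbiasedness fixes the covariance with the scores, and this yields both the upper and the lower bound.

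### 4.1 Notation and moment bounds

Replacing $\beta$ by $L^T\beta$, we may assume that $\Sigma=I$. Write $x_i$ for the column vector $z_i$. Scale $\psi$ so that $E\mathcal V=1$; then $V_k(\psi)\asymp1$ for $k\asymp n$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for their $L_p$ norms, and $\|\cdot\|=\|\cdot\|_2$.

For a set $A$ of subjects, let $b_A$ be the posterior mean given their data, and put $w_A=\beta-b_A$. All moments of $|w_A|$ are bounded, by Condition M and Jensen's inequality. With $M_i=x_ix_i^T-I$,
$$\zeta_i(b)=\beta+M_i(\beta-b)+\varepsilon_ix_i.$$
For regular $s$, the replacement vectors are
$$\theta_i(s)=\beta+r(s)\varepsilon_ix_i,\qquad r(s)=1+v(s)/\sigma^2.$$

Burkholder's inequality gives $\|\sum d_i\|_p^2\le C_p\sum\|d_i\|_p^2$ for Euclidean martingale differences and $p\ge2$. Applied over the blocks of $x_i$, it shows that for any fixed matrix $B$,
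$$\|Bx_i\|_p\le C_p|B|,\qquad\|\operatorname{tr}(BM_i)\|_p\le C_p|B|.\tag{3}$$
Now let $\xi_i^{(a)}=M_iw_a+c_a\varepsilon_ix_i$ with $w_a,c_a$ fixed, and let $B$ be a fixed multilinear map into a Euclidean space. Applying the inequality repeatedly over subjects gives
$$\big\|\operatorname{avg}B[\xi^{(1)}_{i_1},\ldots,\xi^{(j)}_{i_j}]\big\|_p\le C_p\,\ell^{-j/2}|B|\prod_{a}(|w_a|+|c_a|),\tag{4}$$
where the average is over distinct indices from a set of $\ell$ subjects. We use (4) conditionally on $\beta$ and the training data, together with the expansion
$$\Psi(\beta+\xi_1,\ldots,\beta+\xi_J)=\psi(\beta)+\sum_{j=1}^J\frac{(J-j)!}{J!}\sum_{a_1<\cdots<a_j}\nabla^j\psi(\beta)[\xi_{a_1},\ldots,\xi_{a_j}].\tag{5}$$

For a function $f$ of $\beta$ and a list of subjects, let $U_Nf$ be its average over all ways of filling the list with distinct subjects from $1,\ldots,N$. This is a reverse martingale, so
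$$\|U_Nf-U_{N'}f\|^2=\|U_Nf\|^2-\|U_{N'}f\|^2,\qquad N\le N'.\tag{6}$$
The Hoeffding (1948) decomposition given $\beta$ yields $\|U_Nf\|^2=\sum_dc_d/\binom Nd$ with $c_d\ge0$. This is convex in $N$, so $\|U_Nf-U_{N+1}f\|$ is nonincreasing in $N$.

Finally, $\mathcal F_N$ denotes the square-integrable functions $F$ of $D_N$ with $E\operatorname{Var}(F\mid\beta)\le1$.

### 4.2 The effect of one subject on the posterior

Let $P_k=\operatorname{Cov}(\beta\mid D_k)$ and $w_k=\beta-b_k$.

**Lemma 1.** *Suppose that $E|w_k|^2$ has the same limit along all sequences with $k/n\to s>0$, as it does when $s$ is regular. Along any such sequence, in probability,*
$$\max_l|w_{k,l}|\to0,\qquad\lambda_{\max}(P_k)\to0,\qquad|w_k|^2-\operatorname{tr}P_k\to0.$$

*Proof.* Put $\tilde\beta=k^{-1}\sum_{i\le k}x_iy_i$. Then $w_k=(\beta-\tilde\beta)-E(\beta-\tilde\beta\mid D_k)$, so $\|w_{k,l}\|_4\le C/\sqrt n$. Hence $E\sum_lw_{k,l}^4\le Cm/n^2\to0$.

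Let $\ell=\lfloor\sqrt n\rfloor$. Since $b_k$ is a martingale, the hypothesis gives $\|b_{k\pm\ell}-b_k\|\to0$. Let $q$ be a leading unit eigenvector of $P_k$. The average of $y_ix_i^Tq$ over the next $\ell$ subjects estimates $q^T\beta$ with mean squared error $O(1/\ell)$, and $q^Tb_{k+\ell}$ does at least as well. Thus
$$E\lambda_{\max}(P_k)\le2\|b_{k+\ell}-b_k\|^2+O(1/\ell)\to0.$$

The mean squared residual of $b_{k-\ell}$ on subjects $k-\ell+1,\ldots,k$ equals $\sigma^2+|w_k|^2+o(1)$ in $L_1$. It is a function of $D_k$, so $|w_k|^2$ is within $o(1)$ in $L_1$ of its conditional mean. $\square$

Let $A\subset A^+$ be chosen independently of the data, with sizes $(s_0+o_P(1))n$ and $(s+o_P(1))n$, where $s_0\le s$ are regular. Then
$$|b_{A^+}-b_A|^2\to\omega^2:=v(s_0)-v(s)\quad\text{in probability}.\tag{7}$$
Indeed, with $d=b_{A^+}-b_A$ we have $|w_A|^2=|w_{A^+}|^2+2w_{A^+}^Td+|d|^2$. The middle term tends to zero by Lemma 1, because $d$ is a function of the data of $A^+$.

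The function $v$ is nonincreasing on the regular points. It is also continuous on them, as one sees by letting $k/n$ approach a regular point slowly through other regular points.

**Lemma 2.** *Let $s$ be regular and $k/n\to s$. Let $u$ be a vector function of $(\beta,D_k)$ with $\|u\|_4=O(1)$. Then*
$$\big\|E\big[\{\zeta_{k+1}(b_k)-\theta_{k+1}(s)\}^Tu\mid D_{k+1}\big]\big\|\to0.$$

*Proof.* Write $x=x_{k+1}$, $w=w_k$ and $v=v(s)$. Let $\langle\cdot\rangle$ integrate $\beta$ over its posterior given $D_k$. We claim that, for real $\lambda$ and for $c=1$ or $c=w^Tu$,
$$\begin{aligned}\langle e^{\mathrm i\lambda x^Tw}c\rangle&=e^{-\lambda^2v/2}\langle c\rangle+o(1),\\ \langle e^{\mathrm i\lambda x^Tw}x^Tu\rangle&=e^{-\lambda^2v/2}\{x^T\langle u\rangle+\mathrm i\lambda\langle w^Tu\rangle\}+o(1),\end{aligned}\tag{8}$$
with errors in $L_1$.

The function $\log Ee^{\mathrm ia^Tx}$ is a sum over blocks. When $\max_l|a_l|$ is small, its Hessian is therefore $-I+O(\max_l|a_l|)$ in operator norm. So for bounded $a$ with $\max_l|a_l|\to0$, the characteristic function and its first two derivatives are asymptotically those of a standard normal vector.

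Let primes denote an independent posterior draw, and put $\tilde u=u-\langle u\rangle$. By Lemma 1, the preceding remark applies to $a=\lambda w$ and to $a=\lambda(w-w')$. Also $w^Tw'$, $w^T\tilde u'$ and $w'^T\tilde u$ tend to zero in probability. The moment bounds make all the errors below uniformly integrable.

Integrating over $x$, the first left side in (8) has mean $e^{-\lambda^2v/2}\langle c\rangle+o(1)$ and absolute second moment $e^{-\lambda^2v}\langle c\rangle^2+o(1)$. This proves the first line. Likewise, $\langle e^{\mathrm i\lambda x^Tw}x^T\tilde u\rangle$ has mean $\mathrm i\lambda e^{-\lambda^2v/2}\langle w^Tu\rangle+o(1)$ and absolute second moment
$$e^{-\lambda^2v}\big\langle\tilde u^T\tilde u'-\lambda^2(w-w')^T\tilde u\,(w-w')^T\tilde u'\big\rangle+o(1)=\lambda^2e^{-\lambda^2v}\langle w^Tu\rangle^2+o(1).$$
Here we used $\langle\tilde u\rangle=\langle w\rangle=0$. The remaining part of $u$ is $\langle u\rangle$, which is handled by the first line with $c=1$. This proves (8).

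Now hold the residual $\hat e=y_{k+1}-x^Tb_k$ fixed, and put
$$g(t)=\exp\{-(\hat e-t)^2/(2\sigma^2)\},\qquad f(t)=tg(t)-vg'(t).$$
By Bayes' rule, the conditional expectation in the lemma equals
$$\frac{\langle f(x^Tw)x^Tu-g(x^Tw)w^Tu\rangle}{\langle g(x^Tw)\rangle}.$$
The Fourier transforms of $f$ and $g$ are bounded by $C(1+|\hat e|)(1+|\lambda|)e^{-\sigma^2\lambda^2/2}$, and $\hat e$ is tight. We may therefore integrate (8) against them.

With $Z\sim N(0,v)$, the denominator is $E_Zg(Z)+o_P(1)$, which is bounded away from zero in probability. The numerator is
$$x^T\langle u\rangle E_Zf(Z)+\langle w^Tu\rangle E_Z\{f'(Z)-g(Z)\}+o_P(1).$$
Both expectations vanish by Stein's identity. The ratio thus tends to zero in probability. It is bounded in $L_3$ by Jensen's inequality, so it tends to zero in $L_2$. $\square$

### 4.3 Replacing one argument

Lemma 2 concerns a predictor trained on all the other subjects. We now pass to a smaller training set.

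Fix $0\le s'<s_0$, with $s_0\in\mathcal I$ regular. Let $A'\subset A$ have sizes $\lfloor s'n\rfloor$ and $k=\lfloor s_0n\rfloor$, and take $J-1$ test subjects outside $A$. Let $u$ be a vector function of $\beta$, the subjects in $A'$ and the test subjects. Call $u$ *admissible* if, for each $\alpha>0$, its average over test subjects from any set of at least $\alpha n$ subjects outside $A'$ has $L_4$ norm $O(\sqrt n)$.

For admissible $u$, put
$$\bar u_N=U_Nu,\qquad\Xi_N=U_N(w_Au^T).$$
In this subsection $C$ may depend on $u$, $s'$ and $s_0$, but not on $s$ or $n$. Admissibility gives $\|\bar u_N\|_4\le C\sqrt n$ for $N\ge(s'+s_0)n/2$. By (6) and the monotonicity of the increments,
$$\|\bar u_N-\bar u_{N+1}\|^2\le C\qquad(N\ge k).\tag{9}$$

**Lemma 3.** *If $s>s_0$ is regular and $N/n\to s$, then, with $\omega$ as in* (7),
$$\|\Xi_N-w_N\bar u_N^T\|\le(C\omega+o(1))\sqrt n.$$

*Proof.* Let $A$ and $A^*$ be independent uniform $k$-subsets of $\{1,\ldots,N\}$. Let $u_A$ be the average of $u$ over arrangements with outer set $A$, and let $d_A=b_N-b_A$. The matrix in the lemma is the average of $d_Au_A^T$ over $A$. Its squared norm is
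$$E(f\,u_A^Tu_{A^*}),\qquad f=d_A^Td_{A^*}.$$
By (7), $|f|\le\omega^2+o_P(1)$. We will show that $f=c+o_P(1)$ for a function $c$ of the data alone, which may then be truncated so that $|c|\le\omega^2$. Since $f$ has bounded moments and $\|u_A\|_4=O(\sqrt n)$, the squared norm is then $E(c|\bar u_N|^2)+o(n)$, as required.

By (7), we may replace $A$ and $A^*$ by sets containing each subject independently with probability $k/N$. Given the data, $f$ is then a function of $N$ iid labels in $\{0,1\}^2$. Resample each label independently with probability $\delta$, and call the new value $f'$.

The old and new versions of $A$ share a subset of size $((1-\delta)s_0+o_P(1))n$, namely the members that were not resampled. If $(1-\delta)s_0$ is regular, (7) shows that $b_A$ moves by at most
$$2\{v((1-\delta)s_0)-v(s_0)\}^{1/2}+o_P(1).$$
The same holds for $b_{A^*}$. So for every $\eta>0$ there is $\delta>0$ with $P(|f-f'|>\eta)\to0$.

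We now use reverse hypercontractivity (Mossel et al., 2013). If two sets of label vectors each have probability at least $\alpha$, then the original vector lies in the first and the resampled vector in the second with probability at least $c(\alpha,\delta)>0$, whatever $N$ is. Apply this, given the data, to the lower and upper tails of $f$. With probability tending to one, its conditional $\alpha$ and $1-\alpha$ quantiles differ by at most $\eta$. As $\alpha$ and $\eta$ are arbitrary, $f$ is within $o_P(1)$ of its conditional median. $\square$

Call a regular point $s_0\in\mathcal I$ *good* if $v(s_0)-v(s)\le C(s-s_0)$ for all regular $s>s_0$. Monotone functions are differentiable almost everywhere, so almost every point of $\mathcal I$ is good.

**Lemma 4.** *Let $s_0$ be good and $u$ admissible. With $0$ denoting one further subject, put $\kappa_s=\{\zeta_0(b_A)-\theta_0(s)\}^Tu$. Every subsequence has a further subsequence along which*
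$$\lim_{s\downarrow s_0}\limsup_n\sup_{F\in\mathcal F_N}|E(F\,U_N\kappa_s)|=0,$$
*where $N=\lfloor sn\rfloor$ and $s$ runs through regular points.*

*Proof.* Write $\kappa=\kappa_{s_0}$. Then $U_N\kappa=N^{-1}\sum_if_i$, where
$$f_i=\operatorname{tr}(M_i\Xi^{-i})-\sigma^{-2}v(s_0)\,\varepsilon_ix_i^T\bar u^{-i}.$$
The superscript means that the average omits subject $i$. Each $f_i$ has mean zero given $\beta$ and the other subjects.

*Step 1: $\limsup_n\|U_N\kappa\|\le C$, uniformly in $s>s_0$.* Let $f_1',f_2'$ be the versions of $f_1,f_2$ whose averages omit both subjects $1$ and $2$. The conditional centering gives $Ef_1f_2=E(f_1-f_1')(f_2-f_2')$. By (3) and (9),
$$\|U_N\kappa\|^2\le C+C\|\Xi_{N-1}\|^2/n+C\|\Xi_{N-1}-\Xi_{N-2}\|^2.$$
The middle term is bounded by Lemma 3.

For the last term, take a regular $\tilde s\in(s_0,(s_0+s)/2)$ and put $\tilde N=\lfloor\tilde sn\rfloor$. Lemma 3 at the two sample sizes, together with (6), (7) and (9), gives
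$$\|\Xi_{\tilde N}-\Xi_{N-1}\|^2\le Cn\{\omega^2+s-s_0+o(1)\}.$$
The increments of $\Xi_N$ are nonincreasing, so the last squared increment is at most this quantity divided by $N-1-\tilde N$. The quotient is at most $C+o(1)$ because $s_0$ is good.

The same calculation for the second term of $f_i$ gives $\|U_N(\kappa_s-\kappa)\|\le C\omega^2$. It therefore suffices to prove the lemma for $\kappa$.

*Step 2: a covariance bound.* Let $F_N$ be a symmetric function of $D_N$ and $F_{N-1}$ a function of $D_{N-1}$. Then $E(F_NU_N\kappa)=E\{(F_N-F_{N-1})f_N\}$. By Lemma 3 and (3), $f_N$ differs from
$$\{\zeta_N(b_{N-1})-\theta_N(s)\}^T\bar u_{N-1}$$
by at most $(C\omega+o(1))\sqrt n$ in $L_2$. By Lemma 2, the conditional expectation of this expression given $D_N$ is $o(\sqrt n)$ in $L_2$. Hence
$$|E(F_NU_N\kappa)|\le\{C\sqrt{s-s_0}+o(1)\}\sqrt n\,\|F_N-F_{N-1}\|.\tag{10}$$

*Step 3: summing over sample sizes.* The functions $s\mapsto\|U_{\lfloor sn\rfloor}\kappa\|^2$ are nonincreasing. By Helly's theorem and Step 1, along a subsequence they converge to a function $\varphi$ with $\varphi(s_0+)<\infty$. Given $\eta>0$, choose $\bar s>s_0$ in $\mathcal I$ with $\varphi(s_0+)-\varphi(\bar s)\le\eta^2$.

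Fix $s\in(s_0,\bar s)$. Suppose that $|E(F\,U_N\kappa)|\ge2\eta$ along a subsequence, with $F\in\mathcal F_N$. For regular $t\in(s,\bar s)$, put $N'=\lfloor tn\rfloor$ and $F_{N'}=U_{N'}F$. Since $\kappa$ has mean zero given $\beta$, (6) gives
$$|E(F_{N'}U_{N'}\kappa)|=|E(F\,U_{N'}\kappa)|\ge\eta-o(1).$$
By (10) at $t$,
$$\liminf_n n\|F_{N'}-F_{N'-1}\|^2\ge\frac{\eta^2}{C(t-s_0)}.$$
The squared increments of $U_{N'}F$ sum to at most $E\operatorname{Var}(F\mid\beta)\le1$. Integrating over $t$ and using Fatou's lemma,
$$1\ge\frac{\eta^2}C\log\frac{\bar s-s_0}{s-s_0}.$$
This is false for all $s$ sufficiently close to $s_0$. $\square$

### 4.4 The covariance with the scores

For regular $s$ and $N=\lfloor sn\rfloor$, put $\tau^2=\sigma^2+v(s)$ and
$$S=U_N\Psi(\theta_1(s),\ldots,\theta_J(s))-\psi(\beta).$$

**Lemma 5.** *Uniformly over $F\in\mathcal F_N$,*
$$E(FS)=\sum_{j=1}^J\frac1{j!}\Big(\frac{\tau^2}N\Big)^jE\Big[\nabla^j\psi(\beta)\cdot\nabla_t^j\,E_{\beta+t,\sigma^2-|t|^2}F\big|_{t=0}\Big]+o(1).\tag{11}$$

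*Proof.* By Mehler's formula, the likelihood ratio of $(\beta+t,\sigma^2-|t|^2)$ to $(\beta,\sigma^2)$ for one subject is
$$\sum_{a\ge0}\frac{H_a(\varepsilon/\sigma)}{a!\,\sigma^a}W_a(x)[t,\ldots,t].$$
Here $H_a$ is the Hermite polynomial, and $W_a$ is the symmetric tensor with $W_a(x)[t,\ldots,t]=|t|^aH_a(x^Tt/|t|)$. In particular $W_1=x$ and $W_2=xx^T-I$.

Because $x$ is sub-Gaussian, the series converges geometrically in $L_2$ for small $t$. Thus the product $\mathcal L(t)$ over $N$ subjects is analytic in $L_2$ near zero. The derivative in (11) equals $E\{F\nabla^j\mathcal L(0)\mid\beta\}$.

For a fixed tensor $B$ and $a\le J$,
$$E\{B\cdot W_a(x)\}^2\le Cm^{(a-2)_+}|B|^2.\tag{12}$$
For $a\le2$ this is (3). Writing $x^{\otimes3}=x\otimes W_2+x\otimes I$ gives $\|B\cdot x^{\otimes3}\|_p\le C_p\sqrt m|B|$. By Cauchy–Schwarz, each further factor $x$ costs at most $C\sqrt m$. The other terms of $W_a$ replace pairs of factors by $I$, and each such contraction multiplies $|B|$ by at most $\sqrt m$. For $a\ge3$ these terms also satisfy (12).

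Expand $\nabla^j\psi\cdot\nabla^j\mathcal L(0)$ by the product rule. The terms with one derivative on each of $j$ subjects sum to
$$\sigma^{-2j}\sum_{i_1,\ldots,i_j\text{ distinct}}\nabla^j\psi[\varepsilon_{i_1}x_{i_1},\ldots,\varepsilon_{i_j}x_{i_j}].$$
Consider instead multiplicities $a_1,\ldots,a_p$ that are not all one. Terms on different sets of subjects are orthogonal given $\beta$. By (12) and $m\le Kn$, their sum has conditional second moment at most
$$CN^pm^{\sum_l(a_l-2)_+}|\nabla^j\psi|^2\le CN^{j-1}|\nabla^j\psi|^2.$$
Comparing with (5), and using $r(s)=\tau^2/\sigma^2$, we obtain
$$S=\sum_j\frac1{j!}\Big(\frac{\tau^2}N\Big)^j\nabla^j\psi\cdot\nabla^j\mathcal L(0)+o(1)\quad\text{in }L_2.$$
The remainder has mean zero given $\beta$, so (11) follows. $\square$

If $F$ is unbiased for $\psi$, the sum in (11) equals $V_N(\psi)+o(1)$.

### 4.5 Proofs of the theorems

It suffices to prove the inequalities along a further subsequence of any given subsequence. We first build an auxiliary estimator.

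Fix $\eta>0$ and an open interval $\mathcal I_0\subset\mathcal I$. We will choose $s_1<\cdots<s_J<s$ in $\mathcal I_0$. Take nested sets $A_1\subset\cdots\subset A_J$ with $|A_t|=\lfloor s_tn\rfloor$, not containing subjects $1,\ldots,J$. For $0\le t\le J$ define
$$\Gamma_t=\Psi\big(\zeta_1(b_{A_1}),\ldots,\zeta_t(b_{A_t}),\theta_{t+1}(s),\ldots,\theta_J(s)\big).$$
Since $\Psi$ is affine in each argument,
$$\Gamma_t-\Gamma_{t-1}=\sum_{a=0}^{J-t}r(s)^a\{\zeta_t(b_{A_t})-\theta_t(s)\}^Tu_{t,a}.$$
The vectors $u_{t,a}$ do not depend on $s$ or on $s_t,\ldots,s_J$. By (5), each is a sum of terms $\nabla^{j+1}\psi(\beta)[\,\cdot\,,\xi_1,\ldots,\xi_j]$ of the kind bounded in (4). Conditions M and T and Hölder's inequality show that they are admissible, with $A'=A_{t-1}$ and $A_0=\emptyset$.

Choose a good $s_1\in\mathcal I_0$. The factors $r(s)^a$ are bounded. So Lemma 4 gives a subsequence and an open interval $\mathcal I_1\subset\mathcal I_0$, with left endpoint $s_1$, such that
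$$\limsup_n\sup_{F\in\mathcal F_N}|E\{F\,U_N(\Gamma_1-\Gamma_0)\}|\le\eta/J$$
for every regular $s\in\mathcal I_1$, where $N=\lfloor sn\rfloor$. Choose a good $s_2\in\mathcal I_1$, and obtain $\mathcal I_2\subset\mathcal I_1$ in the same way for $\Gamma_2-\Gamma_1$. Continue, and finally choose a regular $s\in\mathcal I_J$.

Put $T^*=U_N\Gamma_J$. Summing the $J$ bounds gives
$$\sup_{F\in\mathcal F_N}|E\{F(T^*-\psi-S)\}|\le\eta+o(1).\tag{13}$$
The statistic $T^*$ is unbiased wherever $\Gamma_J$ is integrable. By the proof of Lemma 5, this includes a neighborhood of almost every $(\beta,\sigma^2)$. Also $\|T^*-\psi\|=O(1)$ by (4). Applying (11) and (13) to a multiple of $T^*$ gives
$$\|T^*-\psi\|^2\le V_N+\eta\|T^*-\psi\|+o(1),$$
and therefore
$$\|T^*-\psi\|\le\sqrt{V_N}+\eta+o(1).\tag{14}$$

*Proof of Theorem 2.* Denote the training fraction in the theorem by $s_*$. Take $\mathcal I_0=(s_*,s_*+\alpha)$ with $\alpha<(1-s_*)/2$ small. Then $N<n$, so (14) also bounds $\|U_n\Gamma_J-\psi\|$.

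Train $\hat b$ on a $k$-subset $A$ of $A_1$, and put $\hat\Gamma=\Psi(\zeta_1(\hat b),\ldots,\zeta_J(\hat b))$. The excess prediction error of $\hat b$ is $\|\hat b-b_A\|^2$, which tends to zero. By (7),
$$\max_t|\hat b-b_{A_t}|\le\omega+o_P(1),\qquad\omega^2=v(s_*)-v(s).$$
Change the predictors one at a time, and apply (4) and (5) to the subjects outside $A_J$. This gives $\|U_n\hat\Gamma-U_n\Gamma_J\|\le C\omega+o(1)$, with $C$ independent of $\alpha$ and $\eta$. Letting $\alpha,\eta\to0$, we obtain $\|U_n\hat\Gamma-\psi\|^2\le V_k+o(1)$.

Given the data, the single-split estimates are iid with mean $U_n\hat\Gamma$. Each has mean squared error $O(1)$ by (4). Averaging a diverging number of them therefore adds only $o(1)$ to the risk. $\square$

*Proof of Theorem 1, Part 1.* For the upper bound, apply Theorem 2 with $\hat b=b_k1\{|b_k|\le n\}$, and let $s\uparrow1$ through regular points.

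For the lower bound, let $T$ be unbiased. We may assume that $\|T-\psi\|=O(1)$, and that any external randomization has been averaged out. Take $\mathcal I_0=(1,1+\alpha)$, so that $T$ is a function of $D_N$. Lemma 5 gives $E(TS)=V_N+o(1)$. By (13),
$$V_N-\eta\|T-\psi\|-o(1)\le E\{(T-\psi)(T^*-\psi)\}\le\|T-\psi\|\,\|T^*-\psi\|.$$
With (14), this gives $\|T-\psi\|\ge V_N/(\sqrt{V_N}+2\eta)-o(1)$. Now let $\alpha,\eta\to0$. $\square$

*Proof of Part 2.* Again assume that $\|T-\psi\|=O(1)$. The preceding lower bound used unbiasedness only to obtain $E(TS)=V_N+o(1)$, so we verify this relation.

Let $g(\beta,z)=E_{\beta,\sigma^2+z/\sqrt n}T-\psi(\beta)$. It is the conditional mean of $T-\psi$ multiplied by the likelihood ratio for the change in variance. That ratio is analytic in $z$ and bounded in $L_2$ on the complex disc $|z|\le2$. So every $z$-derivative of $g$ is bounded in $L_2$ on $[0,1]$. Since $\|g(\cdot,z)\|\to0$ there, finite differences show that $\|\partial_z^ag(\cdot,0)\|\to0$ for each $a$.

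By (11), $E(TS)-V_N$ is $o(1)$ plus a bounded linear combination of the terms
$$n^{-j+a/2}E\big[\operatorname{tr}^a\nabla^j\psi\cdot\nabla_\beta^{j-2a}\partial_z^ag(\beta,0)\big],\qquad0\le2a\le j,$$
where $\operatorname{tr}^a$ contracts $a$ pairs of indices.

Write $\beta=\beta_0+\sqrt{\delta/n}\,G$ with $G$ standard normal, and integrate by parts $j-2a$ times in $G$. The likelihood ratio representation shows that the derivatives of $g$ are smooth and square integrable, so this is permitted. Given $\beta_0$, the first factor is a polynomial in $G$ of degree at most $J$. On such polynomials, the adjoint of $\nabla_G$ has $L_2$ norm bounded in terms of $J$ alone. Each term is therefore at most
$$C(m/n)^{a/2}\,n^{-j/2}\|\nabla^j\psi\|\,\|\partial_z^ag(\cdot,0)\|=o(1).\qquad\square$$

## 5 Regularity under the fourth moment condition

The fourth moment condition of the source notes makes the prediction error deterministic, whatever the correlation between predictors.

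**Proposition 1.** *Assume Conditions P and M, with $\Sigma$ a correlation matrix. Suppose that the original effects $\beta_1,\ldots,\beta_m$ are independent and that $\sum_lE\beta_l^4\to0$. Then every subsequence has a further subsequence along which all but countably many $s>0$ are regular.*

*Proof.* Let $\Pi$ be the law of $\beta$, and put
$$\Lambda_k=-\log\int\exp\Big\{-\frac1{2\sigma^2}\sum_{i\le k}(y_i-\vec x_i\beta')^2\Big\}\Pi(d\beta').$$
We first show that $\operatorname{Var}\Lambda_k=o(n^2)$, uniformly for $k=O(n)$. We apply the Efron–Stein inequality to the pairs $(\vec x_i,\varepsilon_i)$ and to the original effects.

By Jensen's inequality, including subject $i$ increases $\Lambda_k$ by at most the mean of $(y_i-\vec x_i\beta')^2/(2\sigma^2)$ under the posterior that omits $i$. The increase is nonnegative, so it has bounded moments. The subjects thus contribute $O(n)$.

Resampling $\beta_l$ changes the outcome vector by $\Delta=(\beta_l^*-\beta_l)X_l$, where $X_l$ is the $l$th original column. By Jensen's inequality, $\Lambda_k$ increases by at most
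$$\{2\Delta^TE(\varepsilon\mid D_k)+|\Delta|^2\}/(2\sigma^2).$$
Also $\|X_l^TE(\varepsilon\mid D_k)\|_4\le\|X_l^T\varepsilon\|_4\le C\sqrt n$. In the one-sided form of the inequality, the effects therefore contribute at most
$$C\sum_l\{n(E\beta_l^4)^{1/2}+n^2E\beta_l^4\}=o(n^2).$$

Now return to the coordinates of Section 4. By Helly's theorem, $E|w_{\lfloor sn\rfloor}|^2$ converges along a subsequence to a nonincreasing function. Let $s$ be a continuity point of the limit, and let $k/n\to s$. Then Lemma 1 applies, and the first line of (8) holds with $c=1$ and $v=\operatorname{tr}P_k$.

Put $\pi_k=\sigma^2+\operatorname{tr}P_k$. Fourier inversion, as in Lemma 2, gives
$$\Lambda_{k+1}-\Lambda_k=\frac12\log\frac{\pi_k}{\sigma^2}+\frac{(y_{k+1}-x_{k+1}^Tb_k)^2}{2\pi_k}+o(1).$$
The error is in $L_1$, because all terms have bounded moments. The second term has mean $1/2$ given $D_k$.

Choose $\ell\to\infty$ with $\ell=o(n)$, large enough that $\operatorname{Var}(\Lambda_{k+\ell}-\Lambda_k)=o(\ell^2)$. By Lemma 1, $\pi_i-\pi_k\to0$ in $L_1$, uniformly for $k\le i\le k+\ell$. Summing the increments,
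$$\frac{\Lambda_{k+\ell}-\Lambda_k}{\ell}=\frac12\log\frac{\pi_k}{\sigma^2}+\frac12+o_P(1).$$
The left side concentrates. Hence so does $\operatorname{tr}P_k$, and by Lemma 1 so does $|w_k|^2$. Its mean converges, so $s$ is regular. $\square$

*Proof of Corollary 1.* Burkholder's inequality gives Condition M, and $\sum_lE\beta_l^4=O(1/m)$.

For Condition T, note that $\mathcal V$ is a polynomial of bounded degree in the iid variables $\sqrt m\beta_l$. Each of its Hoeffding components lies in a fixed finite-dimensional space, on which the $L_4$ and $L_2$ norms are comparable. Repeated use of Burkholder's inequality gives $\|\mathcal V\|_4\le C\|\mathcal V\|_2$. Hölder's inequality then gives $\|\mathcal V\|_4\le CE\mathcal V$, uniformly in $\psi$.

Apply Proposition 1 with $n=m$. Along the resulting subsequence, for all but countably many $s$, Theorem 1 applies at sample size $\lfloor sm\rfloor$ to every sequence of polynomials. It therefore holds uniformly over them. By bounded convergence, the exceptional $s\in[c_1,c_2]$ have measure tending to zero. The original subsequence was arbitrary, which proves the corollary. $\square$

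## A comment about the scope

The lower bounds apply to all estimators with the stated bias properties, including those computed from summary statistics. The estimator of Section 3 uses individual-level data. It also needs a predictor of optimal accuracy, which may be hard to compute for some effect distributions.

Estimators with substantial bias, such as the posterior mean of $\psi$ under the true prior, can have smaller average risk than $V_n(\psi)$. We have not treated unknown $\Sigma$, limit distributions, or the sample heritability of the source notes, which depends on the observed predictors as well as on $\beta$.
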